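# Memory–Power Tradeoffs in Distributed Subspace Tracking on a Wireless Grid

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hierarchical subspace tracking allows a grid of $N$ sensors, each observing one entry of a streaming signal, to estimate the principal eigenvector at the centralized rate with $O(\log N)$ transmit power. It also makes every node store about $\log N$ numbers while inner products are in transit. This paper asks what accuracy is possible with $m$ real registers per node and average power $P$. It assumes free-space path loss, fixed transmission schedules, and Gaussian signals with one spike of fixed strength. Among smooth stochastic-approximation trackers whose updates have bounded degree in the measurements, the best worst-case asymptotic efficiency is shown to be of order**

$$\min\Big\{1,\ P,\ \frac{m\log(1+\sqrt{P/m})}{\log N}\Big\},$$

**provided $m$ exceeds a constant and $P\ge 1/N$. Without the degree restriction, matching the centralized error covariance exactly still requires $mP=\Omega(\log^2N)$. An upper bound of the same form is proved for the Fisher information of arbitrary finite-bit protocols with fixed schedules and $P\ge1$.**

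## I. INTRODUCTION

Many array and sensor-network algorithms begin by learning the dominant eigenvector of a signal covariance. When each entry of the signal is observed at a different place, the learning is done by nodes that must pay for every message and can remember very little.

Li, Scaglione and Manton [2] showed that Oja's rule [4] can be distributed by computing one inner product per measurement through gossip. Their method needs many communication rounds between measurements. Nokleby and Bajwa [1] removed this need by using hierarchical averaging [3]. With one measurement per communication slot, they attain the centralized error covariance using $O(\log N)$ power and bandwidth.

These two metrics leave something out. A node must hold each measurement until the corresponding inner product comes back. If holding is free, a simple pipeline achieves constant power and bandwidth (Section II-C), but each node then stores about $\sqrt N$ measurements. The logarithmic power in [1] is therefore buying a short buffer. What is the best rate of exchange between the two?

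In this paper, we answer this question up to constant factors, for the model and the class of smooth recursive trackers in Section II. Put

$$\mu=\frac{m\log(1+\sqrt{P/m})}{\log N},\qquad \varphi=\min\{1,P,\mu\}.\tag{1}$$

Theorem 1 constructs a tracker with efficiency of order $\varphi$. Theorem 2 shows that no tracker of bounded degree does better for a spike of fixed strength, and that exact efficiency needs $\varphi=\Omega(1)$ whatever the degree. In this class, the operating point $m\asymp P\asymp\log N$ of [1] is Pareto optimal, constant power requires memory of order $\log^2N$, and constant memory requires power polynomial in $N$. Theorem 3 gives a converse for finite-bit protocols that assumes neither smoothness nor recursive structure.

The closest earlier tradeoff is that of Balister *et al.* [5] between energy and latency for a single sum. We borrow their idea of breaking long links into hops. For free-space loss in the plane they prove only a constant lower bound on normalized energy. Even a tight bound for one sum would not answer our question, since a tracker need not compute any sum and may mix different measurements in a message or register. Memory limits in streaming estimation [6]–[8] and bit limits in correlation estimation [9], [10] have been studied in models without network geometry or transmit power.

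Our converses cut the computation in space and time together. They draw on Abelson's use of mixed second derivatives [11], on Valiant's device of deleting a few wires to make a circuit local [12], and on the standard view of a memory state as a message to the future, as in [7].

## II. PRELIMINARIES

### A. System Model and Problem Formulation

The $N\ge4$ nodes are the points of $\{0,\dots,\sqrt N-1\}^2$, and $|n-j|$ denotes the sup-norm distance between nodes. Time and bandwidth are slotted as in [1]. A transmission of Euclidean radius $r\ge1$ carries one real scalar and costs energy $r^2/N$, which is free-space loss with the grid scaled to a unit square. (The radius formula printed in [1] has the square on the other side; ours agrees with the energy counts there.) A node in range receives the scalar unless another transmission in the same slot and band also covers it. The converses ignore interference, so they hold for unlimited bandwidth. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

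In slot $t$, node $n$ observes $s_t(n)$, where the $s_t\in\mathbb R^N$ are independent $\mathcal N(0,C)$ vectors. A *protocol with memory $m$* gives each node $m$ real registers and follows a schedule of transmissions fixed before the data arrive. In each slot, a node does two things:

1. It sends scheduled $C^2$ functions of its registers and its current measurement.
2. It overwrites its registers with a $C^2$ function of the registers, the measurement and the scalars just received.

The functions may depend on the node and the slot. After $T$ measurements the protocol may run for further slots. Its output is any $C^2$ function of all final registers. It has *power $P$* if its total energy is at most $PT$.

The converses use the spiked model

$$C=I+\lambda vv^{\mathsf T},\qquad \|v\|=1,$$

with $\lambda>0$ known. Call $v$ *flat* if $v(n)^2=1/N$ for all $n$, and let $\Pi=I-vv^{\mathsf T}$. The score in a direction $\delta\perp v$ and the scaled Cramér–Rao bound are

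$$\psi_\delta=\frac{\lambda}{1+\lambda}\sum_{t\le T}(\delta^{\mathsf T}s_t)(v^{\mathsf T}s_t),\qquad K_*=\frac{1+\lambda}{\lambda^2}\,\Pi .\tag{2}$$

A square-integrable statistic $F\in\mathbb R^N$ is *locally unbiased* at $v$ if $\mathbb E[F\psi_\delta]=\delta$ for all $\delta\perp v$.

### B. Review of Oja's Rule and Recursive Trackers

A *tracker* groups the measurements into frames $S_1,S_2,\dots$ of $L$ slots and iterates

$$\theta_{f+1}=\theta_f+f^{-1}Q(\theta_{f'};S_f),\tag{3}$$

where $f'=f$ or $f'=f-1$. The first $N$ entries of $\theta$ form the estimate, and further entries are allowed. The *drive* $Q$ is $C^2$. It and its first two $\theta$-derivatives grow at most polynomially in $S$, locally uniformly in $\theta$. The tracker has *degree $d$* if $Q$ is a polynomial of degree at most $d$ in $S$.

The tracker has memory $m$ and power $P$ if, for each fixed $\theta$ and each $n$, some protocol with these budgets outputs $\sum_{f\le n}Q(\theta;S_f)$. This describes an implementation with $\theta$ held fixed and the updates accumulated in its place. Our construction also runs (3) itself within the budgets.

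Let $g(\theta,u)$ be the mean drive when the eigenvector is $u$. The tracker is *locally consistent* at $v$ if two conditions hold:

- For unit $u$ near $v$, the function $g(\cdot,u)$ has a zero $\theta(u)$, differentiable in $u$, whose first $N$ entries are $u$.
- The eigenvalues of $A=-\partial_\theta g(\theta(v),v)$ have real parts above $1/2$.

With $\Sigma=\operatorname{Cov}Q(\theta(v);S)$, the asymptotic covariance of stochastic approximation [13, Ch. 10] is the solution $V$ of

$$(A-\tfrac12I)V+V(A-\tfrac12I)^{\mathsf T}=\Sigma.\tag{4}$$

We define the scaled error covariance $K$ as $L$ times the leading $N\times N$ block of $V$, and the *efficiency* as $\operatorname{tr}K_*/\operatorname{tr}K$. This is the local figure of merit used in [1]. We do not revisit the global convergence of (3).

Oja's rule has $L=1$, degree two, and drive $\gamma(sy-\theta y^2)$ with $y=\theta^{\mathsf T}s$. Its covariance $K_{\rm oja}$ is defined by (4) at $\theta=v$ whenever $\gamma(\lambda_1-\lambda_2)>1/2$, where $\lambda_1>\lambda_2$ are the top eigenvalues of $C$. In the spiked model, $\gamma=1/\lambda$ gives $K_{\rm oja}=K_*$.

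### C. Review of Hierarchical Subspace Tracking

The scheme of [1] fuses the products $\theta(n)s_t(n)$ over nested square cells, one layer per slot. An inner product takes $O(\log N)$ slots, and each layer costs constant energy. Memory and power are thus both $O(\log N)$.

For comparison, let every row pass a running sum leftward, one hop per slot. Let the first column add the row totals in the same way, and let the corner broadcast the result. Starting one such computation per slot uses power at most $3$ and ten bands, but it takes about $2\sqrt N$ slots to return each answer.

## III. PIPELINED SUBSPACE TRACKING

Our tracker uses the measurements with $t$ divisible by a stride $q$. For each of them it computes $y_t=\theta^{\mathsf T}s_t$ in $R=\lceil\log_b\sqrt N\rceil$ layers, where $b\ge2$ is an integer.

Before layer $p\in\{0,\dots,R-1\}$, the partial sums sit at the nodes of $b^p\mathbb Z^2$, of which there are at most $4N/b^{2p}$. The layer moves each sum to the lower-left corner of its cell of side $b^{p+1}$, where the sums are added. After the last layer, the origin broadcasts $y_t$ at energy $2$. Write $\Delta$ for the latency and $E$ for the energy of one inner product. There are two modes.

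*Relay mode.* Here $b=2$ and $h$ is a power of two. A sum travels along a row, column or diagonal in $h_p=\min\{h,2^p\}$ hops of radius $\sqrt2\rho_p$, where $\rho_p=2^p/h_p$. Layer $p$ costs at most $8/h_p$, so

$$\Delta\le Rh+1,\qquad E\le 8R/h+18.\tag{5}$$

*Direct mode.* A sum makes one hop of radius $\sqrt2\rho_p$, where $\rho_p=b^{p+1}$. Thus

$$\Delta=R+1,\qquad E\le 8b^2R+2.\tag{6}$$

Let $L\ge\Delta$ be a multiple of $q$. Frame $f$ uses $\theta_{f-1}$, with $\theta_0=\theta_1$, and has drive

$$Q(\theta;S_f)=\frac{\gamma q}{L}\sum_{t\text{ in frame }f,\ q\mid t}(s_ty_t-\theta y_t^2).\tag{7}$$

Node $n$ adds its entry of a term as soon as $y_t$ arrives. The drive is complete by the end of frame $f+1$, so $\theta_{f+1}$ is ready for frame $f+2$.

A node stores two iterates and two accumulators. For each inner product in progress, it also stores one measurement and at most one partial sum. Hence the memory is at most $2\Delta/q+6$ and the power is $E/q$.

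**Theorem 1:** There are absolute constants $m_0,c_1$ such that the following holds for all $m\ge m_0$ and $P>0$. With

$$q=\lceil c_1/\min\{P,\mu\}\rceil,$$

pipelined tracking can be run with memory $m$, power $P$ and average bandwidth $O(P+\log N)$. It has $K=qK_{\rm oja}$ for every $C$ with $\gamma(\lambda_1-\lambda_2)>1/2$. In the spiked model with $\gamma=1/\lambda$, its efficiency at every $v$ is $1/q\ge\varphi/(1+c_1)$.

*Proof:* The drive (7) has the same mean as Oja's drive and $q/L$ times its covariance. So (4) gives $K=qK_{\rm oja}$. It remains to check the budgets. Put $x=\sqrt{P/m}$.

If $x\le1$, use relay mode with $h\in[1/x,2/x)$. By (5), $\Delta=O(x^{-1}\log N)$ and $E=O(1+x\log N)$. Since $\mu\le mx/\log N$ and $mx^2=P$,

$$\Delta/q=O(m/c_1),\qquad E/q=O(P/c_1).$$

If $x>1$, use direct mode with $b=\lceil1+x\rceil\le3x$. Then $R\le1+m/(2\mu)$, so $R/q\le1+m/(2c_1)$. By (6),

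$$\Delta/q\le2+\frac{m}{2c_1},\qquad \frac Eq\le\frac{74x^2R}{q}\le74P\Big(\frac1m+\frac1{2c_1}\Big).$$

In both cases the budgets hold once $c_1$ and $m_0$ are large enough.

Finally, give the broadcast its own band. Give a layer-$p$ transmission from node $n$ the band labelled $(p,\ n\bmod 3\rho_p)$. A node sends at layer $p$ at one fixed delay after a measurement, hence at most once per slot. Any other sender with the same label is at least $2\rho_p>\sqrt2\rho_p$ from the intended receiver, so there is no collision. Relay mode uses at most $9R+1$ bands. Direct mode uses at most $(9b^2R+1)/q=O(P)$ bands on average. ∎

The lag of one frame can be removed by skipping the last $\Delta$ slots of each frame. The network then executes a centralized mini-batch Oja iteration exactly. The extra factor in $K$ tends to one as $L$ grows, and $L$ costs no memory.

## IV. LIMITS ON MEMORY AND POWER

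**Theorem 2:** There is an absolute constant $c_2$ with the following property. Let $P\ge1/N$, and let a tracker with memory $m\ge1$ and power $P$ be locally consistent at a flat $v$ in the spiked model.

(a) If it has degree $d\ge2$, its efficiency is at most $c_2(1+\lambda)d^2\varphi$.

(b) If its efficiency is one, then $\varphi\ge1/(4c_2(1+\lambda))$, with no assumption on the degree.

The schedule and all node operations may be designed with knowledge of $v$. Part (a) restricts only the drive, not the intermediate operations. We first show that little information can leave a typical neighborhood quickly. We then show that whatever stays behind must pass through the registers.

### A. Escape Routes

Fix an integer $\ell\ge1$, and call node $n$ *remote from $j$* if $|n-j|\ge\ell$. A *window* $W$ is an interval of slots. An *escape route from $j$* is a sequence of transmissions in strictly increasing slots of $W$ such that:

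- the first is sent by $j$;
- each later one is sent by a node in range of the previous one;
- the last reaches a node remote from $j$.

Let $\Gamma_j$ be a smallest set of transmissions meeting every escape route from $j$. Write $\kappa_j=|\Gamma_j|$ and $\bar\kappa=N^{-1}\sum_j\kappa_j$. By Menger's theorem, there are $\kappa_j$ disjoint escape routes.

Let $z_j\in\mathbb R^{|W|}$ collect the measurements of $j$ in $W$. By construction, the following holds.

**(Cut)** Within $W$, everything held or received by a node remote from $j$ depends on $z_j$ only through the messages in $\Gamma_j$.

We use the parameters

$$x=\sqrt{P/m},\quad \eta=\log(1+x),\quad \ell=\lfloor N^{1/4}\rfloor,\quad \Lambda=\log(1+\ell),\quad D=\Big\lfloor\frac{\Lambda}{2\eta}\Big\rfloor.\tag{8}$$

Note that $\Lambda\ge\frac14\log N$. If $\mu\le1/8$, then $\eta\le\Lambda/2$. In that case $D\ge\Lambda/(4\eta)$, so $m/D\le16\mu$.

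**Lemma 1:** Suppose $\mu\le1/8$, and split slots $1,\dots,T$ into $\lceil T/D\rceil$ windows of at most $D$ slots. Every schedule of power $P$ satisfies $\sum_W\bar\kappa(W)\le32\mu T$.

*Proof:* The argument is a discrete length–area estimate. For a transmission $\tau$ with sender $n_\tau$ and radius $r_\tau$, put

$$w_j(\tau)=\log\Big(1+\frac{r_\tau}{1+|n_\tau-j|}\Big).$$

Moving from $n_\tau$ to a node in range raises the potential $\log(1+|n-j|)$ by at most $w_j(\tau)$. Along an escape route, this potential rises from $0$ to at least $\Lambda$ in at most $D$ steps. Each route therefore has

$$\sum_\tau(w_j(\tau)-\eta)_+\ge\Lambda-D\eta\ge\Lambda/2.$$

Summing over disjoint routes gives

$$\kappa_j\le\frac2\Lambda\sum_{\tau\text{ in }W}(w_j(\tau)-\eta)_+ .$$

For $u>0$, at most $4r_\tau^2/(e^u-1)^2$ nodes $j$ have $w_j(\tau)>u$. Hence

$$\sum_j(w_j(\tau)-\eta)_+\le\int_\eta^\infty\frac{4r_\tau^2\,du}{(e^u-1)^2}\le e^{-\eta}\int_\eta^\infty\frac{4r_\tau^2e^u\,du}{(e^u-1)^2}=\frac{4r_\tau^2}{x(1+x)}.$$

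Since $\sum_\tau r_\tau^2/N\le PT=mx^2T$ and $x/(1+x)\le\eta$, we obtain

$$\sum_W\bar\kappa(W)\le\frac{8mxT}{\Lambda(1+x)}\le\frac{8m\eta T}{\Lambda}\le32\mu T.\qquad∎$$

### B. Smooth Protocols

Let $F\in\mathbb R^N$ be the output of a protocol. For a window $W$ and a node $k$, define a square matrix of order $N|W|$ by

$$M_{W,k}[(j,t),(i,t')]=\frac{\partial^2F_i}{\partial s_t(j)\,\partial s_{t'}(k)},\qquad t,t'\in W.$$

The output index $i$ is placed among the columns. This lets a single memory constraint act on all $N$ outputs at once.

**Lemma 2:** For any $\ell\ge1$, and at every value of the measurements,

$$\operatorname{rank}M_{W,k}\le N(m+\bar\kappa+\kappa_k)+(4\ell-3)^2|W|.\tag{9}$$

*Proof:* Freeze the measurements outside $W$, and take all derivatives at the given point. Let $U_j\subseteq\mathbb R^{|W|}$ be the space of directions in $z_j$ along which every message in $\Gamma_j$ has derivative zero. Its codimension is at most $\kappa_j$. By (Cut) and the chain rule, for $a\in U_j$ every input $u$ of an operation performed in $W$ at a node remote from $j$ has $\partial_au=0$.

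Call $j$ *far* if $|j-k|\ge2\ell-1$. At most $(4\ell-3)^2$ nodes are not far. If $j$ is far, every node is remote from $j$ or from $k$.

Take a far $j$, a direction $a\in U_j$ in $z_j$, and a direction $a'\in U_k$ in $z_k$. Any operation $\phi(u)$ in $W$ satisfies

$$\partial_a\partial_{a'}\phi(u)=\nabla\phi\cdot\partial_a\partial_{a'}u+\nabla^2\phi[\partial_au,\partial_{a'}u].$$

The last term vanishes, because $\partial_au=0$ or $\partial_{a'}u=0$. Measurements and the registers at the start of $W$ have zero second derivatives. By induction, the network state $X\in\mathbb R^{Nm}$ at the end of $W$ has $\partial_a\partial_{a'}X=0$.

With later measurements frozen, $F=G(X)$ for a $C^2$ map $G$. Therefore

$$\partial_a\partial_{a'}F_i=\nabla^2G_i[\partial_aX,\partial_{a'}X].$$

Now view $M_{W,k}$ as a bilinear form in $(a_j)_j$ and $(a'_i)_i$. Restrict $a_j$ to $U_j$ for far $j$, and set $a_j=0$ otherwise. Restrict every $a'_i$ to $U_k$. The restricted form is

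$$\sum_i\nabla^2G_i\Big[\sum_j\partial_{a_j}X,\ \partial_{a'_i}X\Big].$$

It depends on $(a_j)_j$ only through one vector in $\mathbb R^{Nm}$, so its rank is at most $Nm$. The two restrictions have codimensions at most $N\bar\kappa+(4\ell-3)^2|W|$ and $N\kappa_k$. Adding these proves (9). ∎

The next bound applies to any smooth protocol, whether or not it comes from a recursion. Write $\|\nabla^2F\|^2=\sum_i\|\nabla^2F_i\|_{\rm F}^2$.

**Lemma 3:** Let $P\ge1/N$. If a protocol with memory $m$ and power $P$ outputs an $F$ that is locally unbiased at a flat $v$, then

$$T\,\mathbb E\|\nabla^2F\|^2\ge\frac{N}{c_2\lambda^2(\varphi+m/T)}\tag{10}$$

for an absolute constant $c_2$.

*Proof:* We may assume the left side is finite. Then $\nabla F$ is square integrable by the Poincaré inequality. Two Gaussian integrations by parts, with $Cv=(1+\lambda)v$ and $C\delta=\delta$, give

$$\delta(i)=\mathbb E[F_i\psi_\delta]=\lambda\sum_t\delta^{\mathsf T}\,\mathbb E[\nabla^2_{s_t}F_i]\,v.$$

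Multiply by $\delta(i)$, and sum over $i$ and over an orthonormal basis of $v^\perp$. For any partition of slots $1,\dots,T$ into windows, this yields

$$N-1=\lambda\sum_{W,k}v(k)\,\mathbb E\operatorname{tr}\big[(\Pi\otimes I)M_{W,k}\big].$$

Each trace is at most $(\operatorname{rank}M_{W,k})^{1/2}\|M_{W,k}\|_{\rm F}$ in absolute value. Also $\sum_{W,k}\|M_{W,k}\|_{\rm F}^2\le\|\nabla^2F\|^2$, since these matrices consist of distinct Hessian entries.

Suppose that $\sum_{W,k}\operatorname{rank}M_{W,k}\le\sigma N^2T$ at every point. Then Cauchy–Schwarz and $v(k)^2=1/N$ give

$$(N-1)^2\le\lambda^2\sigma NT\,\mathbb E\|\nabla^2F\|^2 .$$

It remains to find $\sigma=O(\varphi+m/T)$. The value $\sigma=1$ is always valid, which settles the case $\varphi>1/8$.

If $\varphi=P$, take a single window and $\ell=1$. The transmissions of $j$ itself meet all its escape routes, and each costs at least $1/N$. So $\bar\kappa\le PT$, and (9) allows

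$$\sigma=m/T+2P+1/N\le m/T+3P.$$

If $\varphi=\mu\le1/8$, use (8). Lemmas 1 and 2 allow

$$\sigma=\frac mT+\frac mD+64\mu+\frac{16}{\sqrt N}\le\frac mT+80\mu+\frac{16}{\sqrt N}.$$

Here $\mu\le P$, so Bernoulli's inequality gives

$$\mu\log N\ge\log(1+mx)\ge\log(1+\sqrt\mu)\ge\sqrt\mu\log2.$$

Thus $\mu\ge(\log_2N)^{-2}$, and $1/\sqrt N=O(\mu)$. ∎

*Proof of Theorem 2:* Put $V_0=A^{-1}\Sigma A^{-\mathsf T}$. The difference $V-V_0$ solves (4) with right side $(A-I)V_0(A-I)^{\mathsf T}\succeq0$. Hence $V\succeq V_0$.

For $T=nL$, let $F$ consist of the first $N$ entries of

$$\frac1n\sum_{f\le n}A^{-1}Q(\theta(v);S_f).$$

It is the output of a protocol with memory $m$ and power $P$. It has mean zero, and $T\operatorname{Cov}F\preceq K$. Differentiating $g(\theta(u),u)=0$ at $u=v$ in the direction $\delta$ shows that $\mathbb E[F\psi_\delta]=\delta$. So Lemma 3 applies to $F$.

(a) A polynomial of degree $d$ in standard Gaussians has mean squared Hessian norm at most $d(d-1)$ times its variance, by its Hermite expansion. Because $C\succeq I$, the same bound holds in the variables $s_t$. Therefore

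$$\operatorname{tr}K\ge T\operatorname{tr}\operatorname{Cov}F\ge\frac{N}{c_2d^2\lambda^2(\varphi+m/T)}.$$

Let $n\to\infty$ and compare with $\operatorname{tr}K_*\le(1+\lambda)N/\lambda^2$.

(b) Let $F_*=(\lambda T)^{-1}\sum_t\Pi s_t\,(v^{\mathsf T}s_t)$. By (2) and local unbiasedness,

$$\mathbb E\langle F,F_*\rangle=\mathbb E\|F_*\|^2=\operatorname{tr}K_*/T.$$

Hence $T\,\mathbb E\|F-F_*\|^2\le\operatorname{tr}K-\operatorname{tr}K_*=0$. By continuity, $F=F_*$ everywhere. So $F$ is quadratic, and the argument of (a) applies with $d=2$. ∎

Only $V_0$ entered the proof. The bound therefore also applies to the covariance attained by averaging the iterates [14].

### C. Finite-Bit Protocols

Smoothness limits how much one real number can usefully carry. We can count bits instead. In a *digital protocol*, each node stores $m$ bits, each transmission carries one bit, and the operations are arbitrary. The schedule is still fixed in advance.

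Let $J_k$ be the Fisher information matrix of the final network state at the coordinate vector $v=e_k$, in the $N-1$ directions orthogonal to $e_k$. The raw measurements have information $J_*=T\lambda^2(1+\lambda)^{-1}I$.

**Theorem 3:** There is an absolute constant $c_3$ such that every digital protocol with memory $m\ge1$ and power $P\ge1$ satisfies

$$\frac1N\sum_k\operatorname{tr}J_k\le c_3\Big(\varphi+\frac mT\Big)\operatorname{tr}J_*.$$

Consequently, for at least half of the nodes $k$, every output $F$ that is locally unbiased at $e_k$ has

$$T\operatorname{tr}\operatorname{Cov}F\ge\frac{\operatorname{tr}K_*}{2c_3(\varphi+m/T)}.$$

*Proof:* Data processing settles the case $\mu>1/8$. So let $\mu\le1/8$ and use (8). Since $P\ge1$, we have $\eta\ge(\log2)/\sqrt m$. This forces $m=O(\log^2N)$, and hence $D=O(\log^2N)=O(N)$.

At $v=e_k$ all measurements are independent. In a window $W$, put $y=z_k/\sqrt{1+\lambda}$, a standard Gaussian vector. Reveal the network state at the end of every window. The chain rule for Fisher information gives

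$$\operatorname{tr}J_k\le\frac{\lambda^2}{1+\lambda}\sum_W\sum_{j\ne k}\mathbb E\big(\mathbb E[\langle z_j,y\rangle\mid X^-,X]\big)^2,\tag{11}$$

where $X^-$ and $X$ are the states before and after $W$. Fix $W$ and condition on $X^-$.

Call nodes remote from $k$ *outer*, and the rest *inner*. The inner nodes contribute at most $4\sqrt N|W|$ to the sum over $j$. Let $Z$ be the matrix whose rows are the $z_j$ of the outer nodes. Let $z^\circ$ collect the inner measurements other than $z_k$. Let $\iota_k$ be the number of transmissions in $W$ from outer nodes that reach an inner node.

Let $\Xi$ consist of $z^\circ$, the bits in $\Gamma_k$, these $\iota_k$ incoming bits, and the final outer registers. A bit of $\Xi$ computed at an inner node is a function of $y$, $z^\circ$ and earlier incoming bits. By (Cut), a bit computed at an outer node is a function of $Z$, $z^\circ$ and earlier bits of $\Gamma_k$. Given $z^\circ$, each value of $\Xi$ therefore corresponds to a product set in $(y,Z)$. So $y$ and $Z$ are independent given $\Xi$.

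Moreover, $\Xi$ is a function of $Z$, $z^\circ$ and the bits of $\Gamma_k$. The mutual informations thus satisfy

$$I(y;\Xi)\le\kappa_k,\qquad I(Z;\Xi)\le\kappa_k+\iota_k+Nm.\tag{12}$$

The state $X$ is a function of $(\Xi,y)$. Hence the outer nodes contribute at most $\mathbb E\|\bar Zy\|^2$, where $\bar Z=\mathbb E[Z\mid\Xi]$.

We bound this with the variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^f$, taking $\nu_0$ standard Gaussian. For linear $f$ it gives $\mathbb E\|\bar Z\|_{\rm F}^2\le2I(Z;\Xi)$.

Put $\beta=(\sqrt N+\sqrt D)^2=O(N)$. Let $Z'=\bar Z\min\{1,\sqrt\beta/\|\bar Z\|_{\rm op}\}$. The Gaussian matrix bound $\Pr(\|Z\|_{\rm op}>\sqrt\beta+u)\le e^{-u^2/2}$ [15] and Jensen's inequality give $\mathbb E\|\bar Z-Z'\|_{\rm op}^4=O(1)$. By Cauchy–Schwarz,

$$\mathbb E\|(\bar Z-Z')y\|^2=O(|W|).$$

Next apply the variational inequality, given $\Xi$, to $f(y)=\|Z'y\|^2/(4\beta)$. Since $\|Z'\|_{\rm op}^2\le\beta$, we have $\log\mathbb E_{\nu_0}e^f\le\|Z'\|_{\rm F}^2/(2\beta)$. Therefore

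$$\mathbb E\|Z'y\|^2\le4\beta I(y;\Xi)+4I(Z;\Xi).$$

By (12), the sum over $j$ in (11) is $O(Nm+N\kappa_k+\iota_k+\sqrt N|W|)$.

A transmission of radius $r$ is counted in $\iota_k$ for at most $(2\ell+2r)^2\le16\sqrt N r^2$ nodes $k$. Average over $k$, sum over windows, and use Lemma 1 and $P\ge1$. This gives

$$\frac{N^{-1}\sum_k\operatorname{tr}J_k}{\operatorname{tr}J_*}=O\Big(\frac mT+\mu+\frac P{\sqrt N}\Big).$$

Since $\eta\le\Lambda/2$, we have $(1+x)^2\le2N^{1/4}$. Hence

$$P=mx^2\le m\eta(1+x)^2\le2N^{1/4}\mu\log N,$$

and $P/\sqrt N=O(\mu)$. This proves the first claim. The second follows from Markov's inequality, the Cramér–Rao bound, and $\operatorname{tr}J_k^{-1}\ge(N-1)^2/\operatorname{tr}J_k$. ∎

Unlike Theorem 2, this result needs a schedule that does not depend on $v$. We do not prove a matching digital construction.

## V. OPERATING POINTS

Fix $\lambda$, let $N$ be large, and let $m\ge m_0$. Let $P_*(m)$ be the infimal power of a tracker with memory $m$ and efficiency one at every $v$. Solving $\min\{P,\mu\}\ge c$ for $P$ in Theorems 1 and 2(b) gives

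$$\max\{c,\ m(N^{c/m}-1)^2\}\le P_*(m)\le\max\{c_1,\ m(N^{c_1/m}-1)^2\},$$

where $c>0$ depends only on $\lambda$. Up to constant factors, there are three regimes.

| Registers per node | Power for the centralized covariance |
|---|---|
| $m\ge\log^2N$ | $1$ |
| $\log N\le m\le\log^2N$ | $(\log^2N)/m$ |
| $m_0\le m\le\log N$ | $m\,N^{\Theta(1/m)}$ |

Hierarchical subspace tracking [1] sits where the last two regimes meet. Neither its memory nor its power can be reduced in order unless the other grows. At the point where the first two regimes meet, pipelined tracking removes the logarithmic factor from the power, keeps $O(\log N)$ bandwidth, and uses the least memory possible in order.

The law also covers the naive baseline simulated in [1], which discards the measurements that arrive while an inner product is being computed. That baseline has constant memory, constant power and efficiency $\Theta(1/\log N)$. By Theorem 2(a), no tracker of bounded degree with such budgets improves on it by more than a constant factor.

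## VI. CONCLUSION

We have determined, up to constants, how memory and transmit power together limit single-timescale subspace tracking on a free-space grid. The characterization holds for smooth recursive trackers of bounded degree and a spike of fixed strength. For exact efficiency it holds without the degree restriction, and for finite-bit protocols with fixed schedules we have proved the converse only. Whether a digital tracker can attain the same law remains open, as does the effect of a separate bandwidth constraint.
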